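\documentclass[final,1p,times,authoryear]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Bias and Variance of Context-Aware Local Polynomial Regression from a Single Remainder Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generalized Context-Aware Local Polynomial Regression (GC-LPR) multiplies the usual kernel weights by a measure of similarity between contexts. Its main theorem, due to Shulman, gives a bias rate, a variance constant and a mean squared error bound. We derive all three from one pointwise inequality that compares the estimator with an i.i.d.\ average. The proof is self-contained and uses no projection lemma, no earlier local polynomial expansion and no exponential inequality. The theorem needs correction: as a statement about exact moments it is false, and we give counterexamples with bounded responses. For every compactly supported kernel, we prove it under the original assumptions as a statement about asymptotic bias and variance. We also prove it for exact moments once the estimator is kept bounded on an event of vanishing probability. The bias then carries an extra term of order $(n|H|)^{-1}$, which cannot be removed. Kernels of unbounded support are covered under a tail condition, without which even consistency can fail.
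\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{s:intro}

Local Polynomial Regression (LPR) is usually analyzed conditionally on the design. The weights are then fixed and the errors are centered, so bias and variance reduce to matrix algebra \citep{ruppert1994,fan1996}. The GC-LPR estimator of \citet{shulman2026} does not fit this pattern. Its weights depend on a random context, and its residuals are centered only after averaging over that context. The Gram matrix must therefore be treated as random and dependent on the residuals.

We take the main theorem of \citet{shulman2026} to be Propositions~1 and~2 and Corollary~1 of that paper. The argument there uses two projection lemmas to identify a population LPR problem. It then cites the classical expansion for the bias and Slutsky's theorem for the variance. Neither step controls the moments of the estimator, and the theorem cannot be proved as printed: the estimator may have no mean, its bias may exceed the stated rate, and it may be inconsistent.

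We give a direct proof of a corrected theorem. After subtracting the Taylor polynomial of the target, we write the error as an i.i.d.\ average plus a remainder. The average has exactly the claimed bias rate and variance constant. The remainder is bounded by a product of two sampling errors. This one bound covers all dimensions, degrees and bandwidth matrices, and it needs only two moments of the weighted response.

For compactly supported kernels, the resulting asymptotic expansion concerns the original estimator under the original assumptions. Our results depart from the printed theorem in three respects, each forced by an example in Section~\ref{s:examples}.
\begin{enumerate}[label=(\roman*)]
\item Exact moments are taken after replacing the estimator by a bounded value when its Gram matrix is nearly singular.
\item The exact bias has an additional term $O((n|H|)^{-1})$. Bounding it uses the residual moment assumption, which the original imposes only for the variance and the mean squared error.
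\item Kernels of unbounded support require a tail condition.
\end{enumerate}
The next two sections recall the claims and set up the linearization. We then discuss earlier work, state the results and give the examples. The main proofs are in the appendix.

\section{Background and Notation}
\label{s:background}

This section recalls the estimator and the claims made for it. The query point $(z,c^\star)$ is fixed and is mostly left out of the notation.

\subsection{Context-Aware Local Polynomial Regression}

Each observation consists of coordinates $Z\in\R^d$ with density $f$, a context $C$, and a response
\[
Y=m_C(Z)+\varepsilon,\qquad \E[\varepsilon\mid Z,C]=0,\qquad \Var(\varepsilon\mid Z,C)=\sigma^2(Z,C).
\]
Let $W$ be the product of the context kernels evaluated at $(c^\star,C)$. It is a bounded nonnegative function of $C$ that does not depend on $n$. Using a fixed regular conditional distribution, put
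\[
\gamma(u)=\E[W\mid Z=u],\qquad
m(u)=\frac{\E[WY\mid Z=u]}{\gamma(u)},\qquad
\nu(u)=\E\big[W^2(Y-m(u))^2\mid Z=u\big],
\]
with $m(u)=0$ where $\gamma(u)=0$. The function $m$ is the context-smoothed target, written $m_W$ by \citet{shulman2026}.

Let $K$ be a kernel on $\R^d$. Let $H$ be a positive definite bandwidth matrix with determinant $|H|$ and operator norm $h$, and write
\[
N=n|H|,\qquad T=H^{-1}(Z-z).
\]
Let $r(t)$ list the monomials of degree at most $p$, starting with $1$, and let $e_1$ be the first coordinate vector. The GC-LPR estimator is $\hat m=e_1^\top\hat\theta$, where $\hat\theta$ minimizes
\begin{equation}
\label{eq:loss}
\sum_{i=1}^n K(T_i)\,W_i\,\big(Y_i-r(T_i)^\top\theta\big)^2 .
\end{equation}
We set $\hat m=0$ if all weights vanish. Otherwise the choice among multiple minimizers does not matter below.

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. A bar denotes an average over the sample. We write $\lesssim$ for an inequality that holds for all large $n$, up to a nonrandom constant independent of $n$.

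\subsection{The Bias and Variance Claims}

Define $M_0=\int K\,rr^\top dt$ and $\Omega_0=\int K^2\,rr^\top dt$, and set
\[
\Phi=\frac{\nu(z)}{\gamma(z)^2},\qquad
v=\frac{\Phi}{f(z)}\,e_1^\top M_0^{-1}\Omega_0M_0^{-1}e_1 .
\]
The three claims of \citet{shulman2026} are
\begin{align}
\E\hat m-m(z)&=O(h^{p+1}), \label{eq:B}\\
\Var(\hat m)&=v/N+o(1/N), \label{eq:V}\\
\E(\hat m-m(z))^2&=O(h^{2p+2}+1/N). \label{eq:M}
\end{align}
Adding $m(z)-m_{c^\star}(z)$ to both sides of \eqref{eq:B} gives the bias relative to the context-specific mean.

\section{Linearized and Safeguarded GC-LPR}
\label{s:method}

\subsection{Centering at the Taylor Polynomial}

Let $P$ be the Taylor polynomial of $m$ at $z$ of degree $p$, and let $\rho=m-P$. One observation contributes to the Gram matrix and to the score through
\[
Q=\frac{K(T)W}{|H|}\,r(T)r(T)^\top,\qquad
U=\frac{K(T)W}{|H|}\,r(T)\big(Y-P(Z)\big).
\]
We have $P(z+Ht)=r(t)^\top\tau$ for a vector $\tau$ with $e_1^\top\tau=m(z)$. The normal equations of \eqref{eq:loss} read $\bar Q(\hat\theta-\tau)=\bar U$. Hence, whenever $\bar Q$ is invertible,
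\begin{equation}
\label{eq:identity}
\hat m-m(z)=e_1^\top\bar Q^{-1}\bar U .
\end{equation}
Replacing $\bar Q$ by $S=\E Q$ gives the i.i.d.\ average
\[
L=e_1^\top S^{-1}\bar U .
\]
The same algebra applies to the population fit, which projects $m$ onto polynomials under the weight $K(H^{-1}(u-z))f(u)\gamma(u)$. Its intercept is $m(z)+b_n$, where
\[
b_n=e_1^\top S^{-1}\int K(t)\,r(t)\,(f\gamma\rho)(z+Ht)\,dt .
\]

\subsection{A Safeguarded Estimator}

Fix any $\lambda$ with $0<\lambda<\lambda_{\min}\big(f(z)\gamma(z)M_0\big)$, and let
\[
A=\{\lambda_{\min}(\bar Q)\ge\lambda\}.
\]
A \emph{safeguarded estimator} $\tilde m$ is any statistic that equals $\hat m$ on $A$ and is bounded in absolute value by a fixed constant on $A^c$. One example is $\hat m\one_A$. Our task is to bound the remainder
\[
R=\tilde m-m(z)-L .
\]

\section{Related Work}
\label{s:related}

The estimator, the target $m$ and the constant $v$ are taken from \citet{shulman2026}. We know of no other treatment of that theorem. The ideas we use come from three lines of work.

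\subsection{Conditional Analysis of Local Polynomials}

\citet{ruppert1994} and \citet{fan1996} give bias and variance expansions conditional on the design. Rescaling the basis and subtracting the Taylor polynomial, as in \eqref{eq:identity}, are standard in that literature. So is the change of variables in Lemma~\ref{lem:moments}. Conditions that make distant observations negligible are also customary; see, for example, \citet{bickel2007}. The conditional expansions do not yield \eqref{eq:V}, because conditioning removes the variation due to the contexts.

\subsection{Unconditional Moments}

\citet{seifert1996} showed that local polynomial fits with compactly supported weights can have infinite variance. Our Example~1 is an instance of their observation. \citet{fan1993} obtained the unconditional risk of the univariate local linear smoother after perturbing its denominator. Safeguards based on the smallest eigenvalue appear in \citet{gaiffas2005} and \citet{audibert2007}, and we borrow that device. Those two papers obtain rates through exponential inequalities, with Gaussian noise and binary responses respectively. The term $1/N$ in our bias is the familiar bias of a ratio estimator \citep[Chapter~6]{cochran1977}.

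\subsection{Model-Free Least Squares}

The closest argument to ours is Theorem~2.1 of \citet{kuchibhotla2019}. It bounds the linearization error of least squares deterministically, by the Gram matrix error times the score. On the event $A$, our inequality is a version of theirs, which we rederive in one line. We cap the Gram matrix error at one and extend the inequality to $A^c$. It can then be squared and integrated, which gives the exact variance constant with no separate analysis of the bad event.

\section{Theoretical Properties}
\label{s:theory}

All limits are taken as $n\to\infty$, with the context kernels held fixed.

\subsection{Assumptions}

Assumptions~\ref{a:data}--\ref{a:res} follow from those with the same numbers in \citet{shulman2026}, after dividing $W$ by a constant. That rescaling changes none of $\hat m$, $m$ and $v$. We do not need the symmetry and Lipschitz conditions imposed there.

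\begin{assumption}[Data]
\label{a:data}
The observations are i.i.d.\ from the model of Section~\ref{s:background}. The density $f$ is continuous and positive at $z$, and $m$ is $C^{p+1}$ near $z$.
\end{assumption}

\begin{assumption}[Kernel and bandwidth]
\label{a:kernel}
We have $K\ge0$, $h\to0$ and $N\to\infty$. The matrices $M_0$ and $\Omega_0$ are finite, and $M_0$ is invertible.
\end{assumption}

\begin{assumption}[Context weight]
\label{a:context}
We have $0\le W\le1$, and $\gamma$ is continuous at $z$.
\end{assumption}

\begin{assumption}[Positivity]
\label{a:pos}
We have $\gamma(z)>0$.
\end{assumption}

\begin{assumption}[Residual moment]
\label{a:res}
The function $\nu$ is finite and continuous at $z$.
\end{assumption}

The last assumption is additional. It involves the envelope
\[
g(t)=K(t)(1+\|t\|)^{2p+1}.
\]

\begin{assumption}[Tails]
\label{a:tail}
Either $K$ has compact support, or else $g\in L^1\cap L^2$ and $f$, $m$ and $\nu$ are bounded on $\R^d$.
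\end{assumption}

In the compact case, $g\in L^1\cap L^2$ holds automatically, since $\int K$ and $\int K^2$ are entries of $M_0$ and $\Omega_0$. The second case admits Gaussian and Laplacian kernels. In neither case must $K$ be bounded.

\subsection{Bias and Variance}

Let $V=(Q,U)$ be the vector of all entries of $Q$ and $U$.

\begin{lemma}[Moments of one observation]
\label{lem:moments}
Under Assumptions~\ref{a:data}--\ref{a:pos} and~\ref{a:tail},
\begin{equation}
\label{eq:first}
S\to f(z)\gamma(z)M_0,\qquad
\int K(t)\,\|r(t)\|\,\big|(f\gamma\rho)(z+Ht)\big|\,dt\lesssim h^{p+1}.
\end{equation}
If Assumption~\ref{a:res} also holds, then $\E L=b_n$, $\|\E U\|\lesssim h^{p+1}$, and
\begin{equation}
\label{eq:second}
|H|\,\E[UU^\top]\to f(z)\nu(z)\Omega_0,\qquad
|H|\,\E\big[\|V\|^2\one_{\{T\in\Gamma\}}\big]\lesssim\int_\Gamma g^2,
\end{equation}
the latter uniformly over Borel sets $\Gamma\subseteq\R^d$.
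\end{lemma}
The proof is in~\ref{app:moments}.

\begin{lemma}[Remainder]
\label{lem:remainder}
Under Assumptions~\ref{a:data}--\ref{a:tail},
\[
\E|R|\lesssim h^{p+1}N^{-1/2}+N^{-1},\qquad
\E R^2=o(1/N),\qquad
\Pr(A^c)=o(1/N).
\]
\end{lemma}
The proof is in~\ref{app:remainder}.

\begin{proposition}[Bias]
\label{prop:bias}
Let Assumptions~\ref{a:data}--\ref{a:pos} and~\ref{a:tail} hold.
\begin{enumerate}[label=(\alph*)]
\item The population bias satisfies $b_n=O(h^{p+1})$.
\item If Assumption~\ref{a:res} also holds, then
\[
\E\tilde m-m_{c^\star}(z)=O(h^{p+1}+1/N)+\big(m(z)-m_{c^\star}(z)\big).
\]
\item Suppose the context selection is exact, meaning that $m_c=m_{c^\star}$ for every context $c$ of positive weight. Then $m(z)=m_{c^\star}(z)$, and no term $1/N$ arises on $A$: with $\mathbb{X}=(Z_i,C_i)_{i\le n}$,
\[
\E\Big[\one_A\,\big|\E[\hat m\mid\mathbb{X}]-m_{c^\star}(z)\big|\Big]=O(h^{p+1}).
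\]
\end{enumerate}
\end{proposition}
The proof is in~\ref{app:bias}.

\begin{proposition}[Variance]
\label{prop:variance}
Under Assumptions~\ref{a:data}--\ref{a:tail}, both $\Var(L)$ and $\Var(\tilde m)$ equal $v/N+o(1/N)$. The original estimator satisfies
\begin{equation}
\label{eq:expansion}
\hat m=m(z)+b_n+(L-\E L)+o_P(N^{-1/2}).
\end{equation}
Moreover,
\[
\Phi=\gamma(z)^{-2}\,\E\Big[W^2\big\{\sigma^2(z,C)+(m_C(z)-m(z))^2\big\}\Bigm| Z=z\Big].
\]
\end{proposition}
The proof is in~\ref{app:variance}.

\begin{corollary}[Consistency]
\label{cor:mse}
Under Assumptions~\ref{a:data}--\ref{a:tail},
\[
\E(\tilde m-m(z))^2=O(h^{2p+2}+1/N),\qquad
\hat m-m(z)=O_P(h^{p+1}+N^{-1/2}).
\]
Thus $\tilde m\to m(z)$ in $L^2$, and $\hat m\to m(z)$ in probability.
\end{corollary}
\begin{proof}
Add the squared bias from Proposition~\ref{prop:bias}(b) to the variance from Proposition~\ref{prop:variance}. The second bound follows from Markov's inequality and $\Pr(\hat m\ne\tilde m)\le\Pr(A^c)\to0$.
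\end{proof}

These results recover the claims \eqref{eq:B}--\eqref{eq:M} in the following senses.
\begin{itemize}
\item \textbf{Asymptotic moments.} By \eqref{eq:expansion}, the original estimator has asymptotic bias $O(h^{p+1})$ and asymptotic variance $v/N$, for every admissible bandwidth sequence.
\item \textbf{Exact moments.} Every safeguarded estimator satisfies \eqref{eq:V} and \eqref{eq:M}. It also satisfies \eqref{eq:B} when $Nh^{p+1}$ is bounded away from zero. This includes the usual choice $N\asymp h^{-2p-2}$.
\item \textbf{Local constant fits.} If $p=0$ and $Y$ is bounded, then $\hat m$ is itself a safeguarded estimator.
\end{itemize}

\section{Counterexamples}
\label{s:examples}

Each of the three main examples has a bounded response and satisfies all five assumptions of \citet{shulman2026} in their original form. In the first two, $Z$ is uniform on $[-1,1]$, $z=0$, $K=\frac12\one_{[-1,1]}$ and $H=h<1$. The \emph{window} is $[-h,h]$.

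\subsection{Example 1: The Original Estimator May Have No Mean}

Take $p=1$ and $W\equiv1$, and let $Y$ be a uniform random sign independent of $Z$. For $n\ge2$, consider the event that $Z_1,Z_2\in[h/2,h]$, no other point lies in the window, $Y_1=1$ and $Y_2=-1$. It has positive probability. On it, the fitted line interpolates the two points, so
\[
\hat m=\frac{Z_1+Z_2}{Z_2-Z_1}.
\]
The numerator is at least $h$, and $1/|z_2-z_1|$ has infinite integral on each side of the diagonal of $[h/2,h]^2$. The positive and negative parts of $\hat m$ therefore both have infinite mean. All of \eqref{eq:B}--\eqref{eq:M} fail, even conditionally on the Gram matrix being invertible.

\subsection{Example 2: Context Mixing Creates a Bias of Order $1/N$}

Take $p=0$. Let $C$ be uniform on $\{0,1\}$ and independent of $Z$, and let $Y=C$ and $c^\star=1$. Let the context kernel equal $1$ on equal labels and $1/2$ on unequal labels. Then $\gamma\equiv3/4$ and $m\equiv2/3$.

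Suppose that $k\ge1$ points lie in the window, and that a fraction $F$ of them have $C=1$. Then $\hat m=\varphi(F)$, where $\varphi(x)=2x/(1+x)$. Given $k$, the fraction $F$ has mean $1/2$ and variance $1/(4k)$. Since $\varphi''\le-1/2$ on $[0,1]$, Taylor's theorem gives
\[
\E[\hat m\mid k]\le\frac23-\frac1{16k}.
\]
For $k=0$ we have $\hat m=0$. As $\E k=N$, Jensen's inequality yields
\[
\E\hat m-\frac23\le-\E\frac1{16(k+1)}\le-\frac1{16(N+1)} .
\]
For $h=n^{-3/4}$ we have $1/N=h^{1/3}$, so \eqref{eq:B} fails. It fails for every safeguarded estimator too, since $\E|\tilde m-\hat m|\lesssim\Pr(A^c)=o(1/N)$. The claims also cannot be read conditionally on the design, because here $\Var(\hat m\mid\mathbb{X})=0$ while $v>0$.

A variant shows that Proposition~\ref{prop:bias}(b) fails without Assumption~\ref{a:res}. Change the response to the square-integrable variable $|Z|^{-1/4}(C-2/3)$, set to zero at $Z=0$. Now $m\equiv0$, and only Assumption~\ref{a:res} is lost. Condition on the contexts and on which points lie in the window; these determine $A$. This shows that the change multiplies $\E[(\hat m-m(z))\one_A]$ by $\frac43h^{-1/4}$. For $h=n^{-3/4}$, the bias of $\tilde m$ is then not $O(h+1/N)$.

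\subsection{Example 3: Kernel Tails Can Destroy Consistency}

Take $d=2$, $p=0$, $z=0$ and $W\equiv1$. Let $K$ be the standard Gaussian density, and let
\[
H=\operatorname{diag}\big((\log n)^{-1/4},\,n^{-1/2}\big).
\]
With probability $1/2$, let $Z$ be uniform on $[-1,1]^2$ and $Y=0$. Otherwise, let $Z=(2+\zeta_1,\zeta_2^2)$ and $Y=1$, where $\zeta_1,\zeta_2$ are independent and uniform on $[0,1]$. Then $m(z)=0$, and $f$ is constant near $z$ but unbounded elsewhere.

The sum of $K(T_i)$ over the first group has mean at most $N=o(n^{1/2})$. The number of points in the second group with second coordinate at most $n^{-1/2}$ is binomial with mean $n^{3/4}/2$. Each of these points has $\|T_i\|^2\le9\sqrt{\log n}+1$, and hence weight at least $n^{-o(1)}$. With probability tending to one, the second group therefore has total weight above $n^{2/3}$. It follows that $\Pr(A)\to1$, and that both $\hat m$ and $\tilde m$ converge in probability to $1\ne m(z)$.

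\section{Conclusion}

The bias rate and variance constant of GC-LPR are those of the i.i.d.\ average $L$, and one remainder bound transfers them to the estimator. For compactly supported kernels, the asymptotic form of the theorem of \citet{shulman2026} holds with no added hypothesis. The form with exact moments is false as printed. It holds with a safeguard against near-singularity and with a ratio term in the bias. For kernels of unbounded support some tail condition is necessary, though we do not claim that Assumption~\ref{a:tail} is the weakest one.

\appendix

\section{Proofs}

Throughout, $n$ is large enough that $h\le1$ and $N\ge1$. In particular $|H|\le1$.

\subsection{Proof of Lemma~\ref{lem:moments} (Moments of one observation)}
\label{app:moments}

\begin{proof}
Uniformly over $t$ with $K(t)>0$,
\begin{equation}
\label{eq:dom}
\|r(t)\|\lesssim(1+\|t\|)^p,\qquad
f(z+Ht)\lesssim1,\qquad
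|\rho(z+Ht)|\lesssim(h\|t\|)^{p+1}.
\end{equation}
Indeed, if $K$ has compact support, then $z+Ht\to z$ uniformly, so continuity and Taylor's theorem apply. Otherwise $f$ and $m$ are bounded. Taylor's bound $|\rho(u)|\lesssim\|u-z\|^{p+1}$ then extends from a neighborhood of $z$ to all of $\R^d$, because $P$ has degree at most $p$.

Conditioning on $Z$ and substituting $Z=z+Ht$ gives
\[
S=\int K\,rr^\top(f\gamma)(z+Ht)\,dt .
\]
By \eqref{eq:dom}, this integrand has norm $\lesssim g$, and the integrand in \eqref{eq:first} is $\lesssim h^{p+1}g$. Since $g\in L^1$, dominated convergence gives the limit in \eqref{eq:first}, and integration gives the bound.

Now add Assumption~\ref{a:res}. Put $s(u)=\E[W^2(Y-P(u))^2\mid Z=u]$. Since $W\le1$, the triangle inequality in conditional $L^2$ gives $|\sqrt{s}-\sqrt{\nu}\,|\le|\rho|$. Hence $s(u)\to\nu(z)$ as $u\to z$. Where $K(t)>0$, we have $\nu(z+Ht)\lesssim1$ for the same reason as for $f$, so $s(z+Ht)\lesssim(1+\|t\|)^{2p+2}$. The definition of $m$ gives $\E[W(Y-P(u))\mid Z=u]=\gamma(u)\rho(u)$. The same substitution therefore yields
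\begin{align*}
\E U&=\int K\,r\,(f\gamma\rho)(z+Ht)\,dt,\\
|H|\,\E\big[UU^\top\one_{\{T\in\Gamma\}}\big]&=\int_\Gamma K^2\,rr^\top(fs)(z+Ht)\,dt,\\
|H|\,\E\big[\|Q\|^2\one_{\{T\in\Gamma\}}\big]&\le\int_\Gamma K^2\,\|r\|^4f(z+Ht)\,dt .
\end{align*}
The first line gives $\E L=b_n$ and, by \eqref{eq:first}, $\|\E U\|\lesssim h^{p+1}$. The other two integrands have norm $\lesssim g^2$. This gives the bound in \eqref{eq:second}, and dominated convergence with $\Gamma=\R^d$ gives the limit.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:remainder} (Remainder)}
\label{app:remainder}

\begin{proof}
Put
\[
\delta=\min\{1,\|\bar Q-S\|\},\qquad D=\|\bar V-\E V\|.
\]
Then $\delta\le D$. By Lemma~\ref{lem:moments}, $\|\bar U\|\lesssim h^{p+1}+D$ and $\E D^2\le\E\|V\|^2/n\lesssim1/N$.

\emph{The pointwise bound.} We claim that
\begin{equation}
\label{eq:key}
|R|\lesssim\delta\,(h^{p+1}+D),\qquad \one_{A^c}\lesssim\delta D .
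\end{equation}
By \eqref{eq:first}, there is $\kappa\in(0,1)$ such that $\lambda_{\min}(S)\ge\lambda+\kappa$ for large $n$. On $A$, identity \eqref{eq:identity} gives $R=e_1^\top(\bar Q^{-1}-S^{-1})\bar U$. Both inverses are bounded, and their difference is $\bar Q^{-1}(S-\bar Q)S^{-1}$, so that difference has norm $\lesssim\delta$. On $A^c$ we have $\|\bar Q-S\|\ge\kappa$, and so $D\ge\delta\ge\kappa$. There $|R|\lesssim1+\|\bar U\|\lesssim\delta D$. This proves \eqref{eq:key}.

Taking expectations and using $\delta\le D$, we obtain
\[
\E|R|\lesssim h^{p+1}N^{-1/2}+N^{-1},\qquad
\E R^2+\Pr(A^c)\lesssim h^{2p+2}/N+\E[\delta^2D^2].
\]
It remains to show that $\E[\delta^2D^2]=o(1/N)$.

\emph{The mixed moment.} Split $V=V'+V''$, where $V'=V\one_{\{g(T)\le\sqrt N\}}$. (If $g$ is bounded, then $V''=0$ for large $n$.) Define $D'$ and $D''$ from $V'$ and $V''$ as $D$ was defined from $V$, so that $D\le D'+D''$. By \eqref{eq:second} and $g\in L^2$,
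\[
\E(\delta D'')^2\le\E(D'')^2\lesssim\frac1N\int_{\{g>\sqrt N\}}g^2=o(1/N).
\]
Next, let $\alpha$ be an entry of $Q-S$ and $\beta$ an entry of $V'-\E V'$. Both are centered, with second moments $\lesssim|H|^{-1}$. If $g(T)\le\sqrt N$, then $\alpha^2\lesssim N|H|^{-2}$, because $\|Q\|\lesssim g(T)/|H|$. Otherwise $V'=0$, and $\beta^2\le\|\E V'\|^2\lesssim|H|^{-1}\le N|H|^{-2}$. In both cases $\alpha^2\beta^2\lesssim N|H|^{-2}(\alpha^2+\beta^2)$, so $\E[\alpha^2\beta^2]\lesssim N|H|^{-3}$.

Expand $\bar\alpha^2\bar\beta^2$ as a sum over four indices. A term in which some index occurs only once has mean zero. Therefore
\[
\E[\bar\alpha^2\bar\beta^2]
=\frac{\E[\alpha^2\beta^2]}{n^3}
+\frac{n-1}{n^3}\Big(\E\alpha^2\,\E\beta^2+2\big(\E[\alpha\beta]\big)^2\Big)
\lesssim\frac1{N^2}.
\]
Summing over the finitely many pairs of entries gives $\E(\delta D')^2\lesssim N^{-2}=o(1/N)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bias} (Bias)}
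\label{app:bias}

\begin{proof}
Part (a) is immediate from \eqref{eq:first}. For (b), write $\E\tilde m-m(z)=b_n+\E R$ and apply Lemma~\ref{lem:remainder}.

In (c), the definition of $m$ gives $m=m_{c^\star}$ wherever $\gamma>0$. Hence $\E[U\mid Z,C]=|H|^{-1}K(T)Wr(T)\rho(Z)$ almost surely. By \eqref{eq:first}, the norm of this vector has mean $\lesssim h^{p+1}$. Both $\bar Q$ and $A$ are determined by $\mathbb{X}$, so on $A$ identity \eqref{eq:identity} gives
\[
\big|\E[\hat m\mid\mathbb{X}]-m(z)\big|\le\lambda^{-1}\big\|\E[\bar U\mid\mathbb{X}]\big\|.
\]
Taking expectations proves (c).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:variance} (Variance)}
\label{app:variance}

\begin{proof}
Since $L$ is an i.i.d.\ average, Lemma~\ref{lem:moments} gives
\[
N\Var(L)=|H|\,e_1^\top S^{-1}\E[UU^\top]S^{-1}e_1-|H|\,b_n^2
\;\longrightarrow\;
\frac{f(z)\nu(z)}{f(z)^2\gamma(z)^2}\,e_1^\top M_0^{-1}\Omega_0M_0^{-1}e_1=v .
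\]
The standard deviations of $\tilde m$ and $L$ differ by at most $(\E R^2)^{1/2}=o(N^{-1/2})$. Hence $N\Var(\tilde m)\to v$ as well. On $A$ we have $\hat m=m(z)+L+R$, and $\Pr(A)\to1$, which gives \eqref{eq:expansion}.

Finally, given $Z=z$, we have $Y-m(z)=\varepsilon+(m_C(z)-m(z))$. Since $W$ is a function of $C$, conditioning on $C$ in the definition of $\nu(z)$ gives the formula for $\Phi$.
\end{proof}

\end{document}
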